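# Column dropping without a merit function: storage bounds for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Column generation for a variational inequality converges if all columns are kept, but the classical rules for bounding their number rely on a merit function that the problem need not have. We present a deterministic rule that needs none. Suppose that the admissible set $X\subset\mathbb R^n$ is compact and convex, that the operator is maximal monotone with a known point of $X$ interior to its domain, and that pricing attains a known fraction $\theta$ of the best reduced cost. The rule drops and aggregates columns so that $O(n^2\log(2n/\theta))$ remain. It drives the best gap to zero with an exact, unregularized master problem, provided that ties between master solutions are broken in a prescribed way. No condition number enters the bound. Conversely, if a smooth monotone map violates the Frobenius integrability condition at one interior point, then every rule needs $\Omega(\log(1/\theta))$ columns in the worst case. Hence, for a positive definite affine problem on a convex body of dimension $n\ge3$, two columns suffice if the matrix is symmetric, and otherwise the number required has the exact order $\log(1/\theta)$. We also show that the generic column generation principle cannot in general be run with boundedly many columns, even on a strongly monotone linear problem in $\mathbb R^3$.

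**Keywords** Variational inequality problems · Saddle-point problems · Column generation · Column dropping · Simplicial decomposition · Integrability

**Mathematics Subject Classification** Primary 90C33 · Secondary 65K15 · 49J40

## 1 Introduction

We first describe the problem and the rules to be studied, then review earlier work and summarize the results.

### 1.1 Statement of the problem

Let $X\subset\mathbb R^n$ be non-empty, compact and convex, with diameter at most $D>0$, and let $F$ be a point-to-set map on $\mathbb R^n$. The problem is to

$$\text{find } x\in X \text{ and } f\in F(x) \text{ such that } f^{\mathrm T}(y-x)\ge0\quad\forall y\in X. \qquad [VIP(X)]$$

We call $f$ a *price* and write $X^*$ for the set of solutions $x$. For a non-empty, compact and convex $\widehat X\subseteq X$, the problem $VIP(\widehat X)$ is a *restriction*, or *master problem*.

**Assumption 1** (*monotonicity*). The map $F$ is maximal monotone, and a point $x^0\in X\cap\operatorname{int}\operatorname{dom}F$ is known.

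We use three standard facts about a maximal monotone map (Bauschke and Combettes 2017). Its graph is closed, it is locally bounded in the interior of its domain, and it is surjective if its domain is bounded. If $x^0\in\widehat X$, then the sum of $F$ and the normal cone map $N_{\widehat X}$ is maximal monotone (Rockafellar 1970), so $VIP(\widehat X)$ has a solution.

The prices of these solutions have a common bound $M$. Indeed, let $F$ be non-empty and bounded by $M_0$ on the closed ball of radius $\rho$ about $x^0$. For a solution $(x,f)$ and a unit vector $e$, monotonicity at $x^0+\rho e$ gives
$$\rho f^{\mathrm T}e\le f^{\mathrm T}(x-x^0)+M_0(D+\rho)\le M_0(D+\rho).$$

*Example 1* (continuous monotone maps). A continuous monotone map $F_0:X\to\mathbb R^n$ has a maximal monotone extension $F$ with bounded range, and hence with full domain (Debrunner and Flor 1964). Monotonicity along segments gives $f^{\mathrm T}(y-x)\le F_0(x)^{\mathrm T}(y-x)$ for $x,y\in X$ and $f\in F(x)$. Thus $F$ and $F_0$ have the same solutions on every restriction, and $F$ is strictly monotone on $X$ if $F_0$ is.

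*Example 2* (saddle-point problems). For a finite convex–concave function $\mathcal L$, smooth or not, take $F=\partial_1\mathcal L\times\partial_2(-\mathcal L)$. A column is then a pair of strategies.

*Example 3* (side constraints). If $F$ has full domain, $R$ is closed and convex, and $x^0\in X\cap\operatorname{int}R$, then $F+N_R$ satisfies Assumption 1. The master problem enforces $x\in R$, and the price includes the multipliers of this constraint.

Column generation starts from $X^0=\{x^0\}$. Iteration $k$ finds a solution $(x^k,f^k)$ of $VIP(X^k)$, and then a column $y^{k+1}\in X$. Put

$$g_k:=\max_{y\in X}(f^k)^{\mathrm T}(x^k-y),\qquad \gamma_k:=(f^k)^{\mathrm T}(x^k-y^{k+1}).$$

The *gap* $g_k$ vanishes exactly when $(x^k,f^k)$ solves $VIP(X)$. For single-valued $F$, we write $g(x)$ for the gap at $x$.

**Assumption 2** (*pricing*). For a known $\theta\in(0,1]$, every column satisfies $\gamma_k\ge\theta g_k$.

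Simplicial decomposition has $\theta=1$. A *dropping rule* chooses the next restriction so that

$$\operatorname{conv}\{x^k,y^{k+1}\}\subseteq X^{k+1}\subseteq\operatorname{conv}(X^k\cup\{y^{k+1}\}). \tag{1}$$

The rule *uses $r$ columns* if every $X^k$ is the convex hull of at most $r$ points. The second inclusion allows aggregation, but what has been dropped can return only through pricing. We ask how large $r$ must be.

### 1.2 Background and motivation

Larsson et al. (2015) formulate a generic column generation principle, in which $y^{k+1}$ is any element of a set $Y(x^k)\subseteq X$. Their Assumptions 3–6 require that

- $Y$ has non-empty values and a closed graph;
- $x\in Y(x)$ exactly when $x\in X^*$;
- $Y(x)$ misses $\widehat X$ whenever $x\notin X^*$ solves the restriction to $\widehat X$.

With all columns kept, the principle solves every continuous variational inequality. Their theorem on column dropping, however, needs a merit function that is independent of the restriction. Their Remark 6 observes that this excludes the gap functions of variational inequality and saddle-point problems, and suggests that further requirements on the columns may be needed. We show that further requirements are necessary, and that Assumption 2 is sufficient for monotone problems.

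For smooth convex programs, the objective is a merit function, and bounded storage is classical (von Hohenbalken 1977; Hearn et al. 1987). Topkis (1970) and Eaves and Zangwill (1971) give conditions for dropping cuts in the dual setting. Zhou et al. (2018) need only $n+1$ cuts when the objective has a strongly convex part.

For variational inequalities, Lawphongpanich and Hearn (1984) let the gap govern the dropping, but their analysis allows columns to be dropped only finitely often and yields no bound in terms of $n$. Decomposition methods of Dantzig–Wolfe type are developed by Fuller and Chung (2005) and Luna et al. (2014). Related pivoting methods can cycle on complementarity problems (Stickney and Watson 1978).

Bounded storage is possible if the master problem is altered or abandoned. Kiwiel (1995) uses a stabilized master problem. Hough (2026) proves that the Frank–Wolfe iteration with prescribed vanishing steps and exact pricing converges for monotone $C^1$ maps. We know of no earlier dropping rule with an exact, unregularized master problem that solves general monotone problems with a number of columns depending only on $n$ and $\theta$.

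Several of our tools are borrowed. They are the centre-of-gravity method (Levin 1965; Newman 1965), the determinant exchange for barycentric spanners (Awerbuch and Kleinberg 2008), and the averaging of cuts used in accuracy certificates (Nemirovski et al. 2010). The lower bound starts from the descent cycles of non-integrable fields, known as Ville cycles in consumer theory (Hurwicz and Richter 1979). Its induction resembles a pebbling argument (Paterson and Hewitt 1970).

### 1.3 Preview

Section 2 constructs a *monitor*. It stores $O(n\log(2n/\theta))$ columns and announces a positive combination of past reduced-cost functions, which new columns can violate only finitely often before the gap decreases.

Section 3 arranges monitors in levels, so that each stored column can violate only the function of its own level. Carathéodory's theorem then limits the number of levels to $n+2$. This gives Theorem 1, the upper bound.

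Section 4 proves the lower bound, Theorem 2, by nesting descent cycles inside one another, and draws the consequences for the generic principle. Section 5 lists what remains open.

## 2 A monitor for reduced costs

Let $d:=n+1\ge2$. The affine functions on $\mathbb R^n$ have the basis $e_i(y):=(y_i-x^0_i)/D$, $i\le n$, and $e_d:=1$. These functions are bounded by one on $X$. A monitor receives pairs $(b,u)$, with $b$ affine and $u\in X$, such that

$$b(u)=-1,\qquad b\ge-1/\theta\ \text{ on }X. \tag{2}$$

It uses the constants

$$\sigma:=\frac1{8d},\qquad \eta:=\frac{\sigma\theta}{d},\qquad L:=\frac{9d^2}{\theta^2},\qquad \delta:=\frac\sigma L,\qquad \tau:=\frac{\delta^2}{32d}.$$

The monitor maintains a basis $\beta_1,\dots,\beta_d$ of the affine functions, called the *frame*, which is initially $e_1,\dots,e_d$. Let $J$ index the frame members that are received functions. Coordinates, inner products and volumes refer to the current frame.

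It also maintains *stages* $i=1,\dots,m$. Stage $i$ consists of a polytope $P_i$ of affine functions, its centroid $c_i$, and a *register* $v_i$, which is a convex combination of received functions. (Put $c_i:=0$ if $P_i$ has zero volume.) The stage is *near* if $\|v_i-c_i\|\le\delta$, and *far* otherwise. Each near stage $i<m$ has a *listed column* $u_i$. The monitor announces

$$a:=v_m+\eta\sum_{j\in J}\beta_j .$$

A pair satisfying (2) is *acceptable* if it is the first one, or if $a(u)<0$ and $b(u_i)\ge0$ for all listed columns. It is processed by the first applicable step of Table 1.

**Table 1** Update of a monitor by an acceptable pair $(b,u)$

> 1 (*reset*): This step applies if the pair is the first one, or if some coordinate of $b$ exceeds 2 in absolute value. In the latter case, replace the corresponding frame member by $b$. Delete all stages and listed columns, and set $m:=1$, $P_1:=[-3,3]^d$ and $v_1:=b$.
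>
> 2 (*register update*): This step applies if some far stage $i$ has $(v_i-c_i)^{\mathrm T}(b-c_i)<\frac12\|v_i-c_i\|^2$. Choose the first such $i$, set $v_i:=v_i+\tau(b-v_i)$, delete the later stages with their listed columns, and set $m:=i$.
>
> 3 (*new stage*): If stage $m$ is far, let $H:=\{b'\mid(v_m-c_m)^{\mathrm T}(b'-c_m)\ge0\}$. If it is near, let $H:=\{b'\mid b'(u)\ge-\sigma\}$ and list $u_m:=u$. Set $P_{m+1}:=P_m\cap H$, $v_{m+1}:=b$ and $m:=m+1$.

All registers lie in $[-2,2]^d$. Note also that $P_{i+1}$ is deleted whenever $v_i$ changes.

**Lemma 1** (number of stages). *If all pairs are acceptable, then $m\le q:=\lfloor23d\ln(5d/\theta)\rfloor$ at all times.*

*Proof* Consider an execution of Step 3. Since $a(u)<0$ and $v_m(u)\ge-1/\theta$, we have $\sum_{j\in J}\beta_j(u)<1/(\eta\theta)=8d^2/\theta^2$. Each term is at least $-1/\theta$, and the other frame members are bounded by one. Hence $\sum_{j=1}^d|\beta_j(u)|\le8d^2/\theta^2+2d/\theta\le L$, and

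$$|b'(u)|\le L\|b'\|\quad\text{for every affine }b'. \tag{3}$$

The same holds for all listed columns, since they were listed under the current frame.

We claim that $P_m$ contains every $b'$ with $\|b'-b\|\le\delta/2$. Such a $b'$ lies in $P_1$, because Step 1 did not apply. For a far stage $i<m$, Step 2 did not apply, so
$$(v_i-c_i)^{\mathrm T}(b'-c_i)\ge\tfrac12\|v_i-c_i\|^2-\tfrac\delta2\|v_i-c_i\|\ge0 .$$
For a near stage $i<m$, acceptability and (3) give $b'(u_i)\ge-L\delta/2\ge-\sigma$. This proves the claim, and so $\operatorname{vol}P_m\ge(\delta/\sqrt d)^d$.

Next we show that $\operatorname{vol}P_{m+1}\le\frac56\operatorname{vol}P_m$. By Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume. This settles the case of a far stage.

If stage $m$ is near, then $a(u)<0$ gives $v_m(u)<\eta d/\theta=\sigma$, and (3) gives $c_m(u)<2\sigma$. Let $P':=\{b'\in P_m\mid b'(u)\le c_m(u)\}$. The set
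$$\Big(1-\frac1{2d}\Big)P'+\frac1{2d}\,b$$
lies in $P_m$. Its elements take values at most $2\sigma-1/(2d)=-2\sigma$ at $u$, so it misses $H$. Its volume is at least $(1-1/(2d))^d\,\mathrm e^{-1}\operatorname{vol}P_m\ge\frac16\operatorname{vol}P_m$, as required.

Whenever Step 3 is executed, we therefore have $(\delta/\sqrt d)^d\le6^d(5/6)^{m-1}$. Since $6\sqrt d/\delta=432d^{7/2}/\theta^2\le(5d/\theta)^4$, it follows that $m-1\le22d\ln(5d/\theta)$. Hence $m+1\le q$. □

**Lemma 2** (number of acceptable pairs). *There is a constant $C_0=C_0(n,\theta)$ with the following property. If the coefficient vector of every received $b$ in the basis $e_1,\dots,e_d$ has norm at most $2^\ell$, where $\ell\ge0$, then the monitor receives at most $C_0(1+d\ell)$ acceptable pairs.*

*Proof* By Cramer's rule, each exchange in Step 1 at least doubles the absolute determinant of the frame with respect to $e_1,\dots,e_d$. It starts at one and is at most $2^{d\ell}$ by Hadamard's inequality. There are thus at most $1+d\ell$ resets.

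In Step 2, we have $(v_i-c_i)^{\mathrm T}(v_i-b)>\delta^2/2$ and $\|b-v_i\|^2\le16d$. Hence $\|v_i-c_i\|^2$ decreases by at least $\tau\delta^2-16d\tau^2=\delta^4/(64d)$. It is initially at most $25d$, so a stage is updated at most $A:=1600d^2/\delta^4$ times.

Form the vector of length $q$ whose entry $i$ is one plus the number of updates of stage $i$, or zero if that stage is absent. Steps 2 and 3 increase this vector lexicographically. We may therefore take $C_0:=(A+2)^q$. □

## 3 A bounded-storage algorithm

### 3.1 The algorithm and its convergence

Iteration $k$ yields the normalized reduced-cost function

$$b_k(y):=(f^k)^{\mathrm T}(y-x^k)/\gamma_k .$$

It is non-negative on $X^k$, and $(b_k,y^{k+1})$ satisfies (2) by Assumption 2. With a non-negative combination $a=\sum_t\mu_tb_t$, $\mu\ne0$, we associate the *averaged pair*

$$(\bar x(a),\bar f(a)):=\sum_t\omega_t\,(x^t,f^t),\qquad \omega_t:=\frac{\mu_t/\gamma_t}{\sum_s\mu_s/\gamma_s}.$$

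The weights $\mu_t$ are always those by which $a$ was formed.

**Lemma 3** (averaged solutions). *Let Assumption 1 hold. If $\bar x(a)\in\widehat X$ and $a\ge0$ on $\widehat X$, then the averaged pair $(\bar x,\bar f)$ solves $VIP(\widehat X)$, and $a$ is a positive multiple of $y\mapsto\bar f^{\mathrm T}(y-\bar x)$.*

*Proof* The function $\bar a(y):=\sum_t\omega_t(f^t)^{\mathrm T}(y-x^t)$ is a positive multiple of $a$, and $\bar a(y)=\bar f^{\mathrm T}(y-\bar x)+\bar a(\bar x)$. By monotonicity,
$$\bar a(\bar x)=-\tfrac12\sum_{s,t}\omega_s\omega_t(f^s-f^t)^{\mathrm T}(x^s-x^t)\le0 .$$
Since $\bar x\in\widehat X$, we get $\bar a(\bar x)=0$. For every $(x,f)$ in the graph of $F$,
$$(f-\bar f)^{\mathrm T}(x-\bar x)=\sum_t\omega_t(f-f^t)^{\mathrm T}(x-x^t)+\bar a(\bar x)\ge0 .$$
Maximality gives $\bar f\in F(\bar x)$, and the result follows. □

The stored columns form groups $G_0,\dots,G_p$. *Level* $j\ge1$ consists of $G_j$ and a monitor, which announces $a_j$. When iteration $k$ is assigned to level $j$, we split the iterate as

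$$x^k=(1-\lambda_k)s^k+\lambda_kw^k,\qquad s^k\in\operatorname{conv}\bigcup_{i<j}G_i,\quad w^k\in\operatorname{conv}\bigcup_{i\ge j}G_i, \tag{4}$$

with $\lambda_k\in[0,1]$. A point with zero weight is omitted.

Each register, and each received frame member, is a convex combination $v=\sum_t\pi_tb_t$ over iterations assigned to its level. Its *anchor* is

$$z(v):=\frac{\sum_t(\pi_t\lambda_t/\gamma_t)\,w^t}{\sum_t\pi_t\lambda_t/\gamma_t},$$

omitted if the denominator vanishes. Anchors and averaged pairs are updated recursively, so no history is stored. Table 2 gives the algorithm.

**Table 2** Bounded-storage column generation algorithm

> 0 (*initiation*): Set $G_0:=\{x^0\}$, $p:=0$, $\hat\gamma:=\infty$ and $k:=0$.
>
> 1 (*solution of restriction*): Let $X^k:=\operatorname{conv}(G_0\cup\dots\cup G_p)$. If some convex combination of $a_1,\dots,a_p$ is non-negative on $X^k$, let $(x^k,f^k)$ be its averaged pair. Otherwise let it be any solution of $VIP(X^k)$.
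>
> 2 (*column generation*): If $g_k=0$, stop. Otherwise obtain $y^{k+1}$.
>
> 3 (*serious step*): If $\gamma_k\le\hat\gamma/2$, set $\hat\gamma:=\gamma_k$ and make $x^k$ the *incumbent*. Delete all levels, set $G_0:=\{x^0,x^k,y^{k+1}\}$ and $p:=0$, and go to Step 5.
>
> 4 (*null step*): Let $j$ be the least index with $a_j(y^{k+1})<0$. If there is none, open level $j:=p+1$ with a new monitor and an empty group. Form (4), and pass $(b_k,y^{k+1})$ to monitor $j$. Let $G_j$ consist of $y^{k+1}$, $w^k$, and the listed columns and anchors of this monitor. Delete the levels above $j$ and set $p:=j$.
>
> 5 (*repetition*): Increase $k$ by one and go to Step 1.

The test in Step 1 is a linear feasibility problem. By Lemmas 3 and 4, it only selects among exact solutions of the master problem.

**Lemma 4** (invariants). *Under Assumptions 1 and 2, the following hold in every iteration.*

(a) *$x^0\in X^k$, and (1) holds.*

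(b) *$a_i\ge0$ on $G_j$ whenever $i\ne j$.*

(c) *$\bar x(a_j)\in X^k$ for $j=1,\dots,p$.*

(d) *The pair chosen in Step 1 solves $VIP(X^k)$, and the pair passed in Step 4 is acceptable.*

*Proof* We use induction on $k$. The point $\bar x$ of a positive combination is a convex combination of the points $\bar x$ of its terms. Hence (c) and Lemma 3 give the first part of (d). The second part holds because $a_j(y^{k+1})<0$, unless the monitor is new, and because the listed columns lie in $X^k$.

A serious step clearly preserves (a)–(c). Consider a null step at level $j$. The groups and monitors below level $j$ have not changed since that level was opened.

Each new anchor is a convex combination of an old anchor and $w^k$. Thus the new $G_j$ lies in the convex hull of $y^{k+1}$ and the old groups $G_j,\dots,G_p$. Together with (4), this gives (a).

For $i<j$, the function $a_i$ is non-negative on those old groups, and also at $y^{k+1}$ by the choice of $j$. It is therefore non-negative on the new $G_j$. The new $a_j$ is a non-negative combination of functions $b_t$ received since level $j$ was opened. Each is non-negative on $X^t\supseteq G_0\cup\dots\cup G_{j-1}$. This gives (b).

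Finally, let $v$ be a register or received frame member of monitor $j$. By (4), $\bar x(v)$ lies in the convex hull of $z(v)$ and $G_0\cup\dots\cup G_{j-1}$. This gives (c) for $j$, and (c) for the lower levels is unaffected. □

**Lemma 5** (number of levels). *Under Assumptions 1 and 2, $p\le n+2$ at all times.*

*Proof* Suppose that iteration $k$ opens level $p+1$, with $p\ge1$. Then $a_j(y^{k+1})\ge0$ for all $j\le p$.

If Step 1 had found a convex combination that is non-negative on $X^k$, it would be a positive multiple of $b_k$ by Lemma 3. It would then be negative at $y^{k+1}$, which is impossible. So no such combination exists, and the minimax theorem yields an $x\in X^k$ with $a_j(x)<0$ for all $j\le p$.

By Carathéodory's theorem, $x$ is a convex combination of at most $n+1$ stored columns. Each $a_j$ is negative at one of them. By Lemma 4(b), no stored column makes two of the $a_j$ negative. Hence $p\le n+1$. □

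**Theorem 1** (convergence with bounded storage). *Let Assumptions 1 and 2 hold. The algorithm of Table 2 has the following properties.*

(a) *It solves every master problem exactly, satisfies (1), and uses at most*
$$47(n+1)(n+2)\ln\frac{5(n+1)}\theta$$
*columns.*

(b) *For every $\varepsilon\in(0,MD]$, it reaches $g_k\le\varepsilon$ for some*
$$k\le C\Big(\log_2\frac{2MD}{\theta\varepsilon}\Big)^{n+3},$$
*where $C$ depends only on $n$ and $\theta$.*

(c) *If it stops, then the last iterate is a solution. Otherwise the distance from the incumbent to $X^*$ tends to zero. If, in addition, $F$ is strictly monotone on $X$ or is the subdifferential of a closed convex function, then the distance from $x^k$ to $X^*$ tends to zero.*

*Proof* (a) By Lemma 1, a level holds at most $q+d$ anchors, $q-1$ listed columns and two further points. By Lemma 5, the total is at most
$$3+(d+1)(2q+d+1)\le47d(d+1)\ln(5d/\theta).$$
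The other claims are in Lemma 4.

(b) Let $\ell:=\log_2(2MD/(\theta\varepsilon))\ge1$, and consider the iterations before the first one with $g_k\le\varepsilon$. They have $\theta\varepsilon<\gamma_k\le MD$, so at most $\ell$ of them are serious steps.

The coefficient vector of $b_k$ has norm at most $\sqrt2MD/\gamma_k\le2^\ell$. By Lemma 2, no monitor receives more than $N:=C_0(1+d\ell)$ pairs. Form the vector of length $n+2$ that counts the pairs received by the present monitors, with zero for absent levels. Each null step increases it lexicographically. Hence fewer than $(N+1)^{n+2}$ null steps follow each serious step. The total is at most $\ell(N+1)^{n+2}\le C\ell^{n+3}$.

(c) The finite case is clear. In an infinite run, $0<\gamma_k\le g_k$ for all $k$, so (b) forces infinitely many serious steps. The gap of the incumbent is at most $\hat\gamma/\theta$, which tends to zero. The prices are bounded and the graph of $F$ is closed, so every accumulation point of the incumbents lies in $X^*$.

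The incumbent $\hat x^k$ at the start of iteration $k\ge1$ belongs to $X^k$. Thus $(f^k)^{\mathrm T}(\hat x^k-x^k)\ge0$. Any accumulation point $(x,f,x^*)$ of $(x^k,f^k,\hat x^k)$ therefore satisfies $f\in F(x)$, $x^*\in X^*$ and $f^{\mathrm T}(x^*-x)\ge0$.

If $f^*$ is a solution price at $x^*$, then $(f-f^*)^{\mathrm T}(x-x^*)\le0$, and strict monotonicity gives $x=x^*$. If instead $F=\partial\varphi$, then $\varphi(x)\le\varphi(x^*)$. Hence $x$ minimizes $\varphi$ on $X$, and $x\in X^*$ by Assumption 1. □

### 3.2 Remarks

#### 3.2.1 On dropping without aggregation

**Corollary 1** (pure dropping). *Under Assumptions 1 and 2, Theorem 1 holds for a rule that stores only $x^0$ and generated columns, with the bound in (a) multiplied by $n+1$. If the problem is given by a continuous, strictly monotone map $F_0$, the prices are $F_0(x^k)$, and the columns come from a finite set, then this rule terminates finitely.*

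*Proof* In Step 4, replace each point of the new $G_j$ by at most $n+1$ points of $G_j\cup\dots\cup G_p\cup\{y^{k+1}\}$ whose convex hull contains it. Treat $x^k$ in Step 3 likewise. The proofs use only the convex hulls of the groups, and the inclusions in Lemma 4 remain valid.

In the finite case, there are finitely many restrictions, and each determines its gap. Part (b) of Theorem 1 then forces $g_k=0$ for some $k$. □

#### 3.2.2 On the choice among master solutions

Step 1 imposes nothing when the master solution is unique. In general, some selection is necessary, even with exact pricing.

Given $r\ge3$, let $0<\epsilon<1/\cos(\pi/r)-1$. Let $X\subset\mathbb R^2\times\mathbb R\times\mathbb R$ be the convex hull of $(0,0,1)$ and the points $(s,t,0)$ with $\|s\|\le t\le1$. Take $x^0=0$, and let $F$ be the subdifferential of $2\|s\|+t-\epsilon h$, where $h$ is the last coordinate. The only solution is $(0,0,1)$.

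As long as all columns have $h=0$, we have $x^k=0$. Any $(\xi,1,-\epsilon)$ with $\|\xi\|\le2$ and $\xi^{\mathrm T}s+t\ge0$ on $X^k$ is then a valid price. With $r$ columns, the latter condition describes at most $r$ half-planes, each containing the unit disc. Some valid price therefore has $\|\xi\|\ge1/\cos(\pi/r)>1+\epsilon$. For this price, exact pricing returns another column with $h=0$. So badly chosen prices stall every rule with $r$ columns.

#### 3.2.3 On the monotonicity assumption

Monotonicity can be replaced by uniqueness of the master solutions.

**Corollary 2** (uniquely solvable restrictions). *Let $F:X\to\mathbb R^n$ be continuous, let every restriction have exactly one solution, and let Assumption 2 hold. Then there is a dropping rule with $O(n^3\log(2n/\theta))$ columns whose iterates reach or converge to the solution.*

*Proof* Omit the test in Step 1. By Carathéodory's theorem, each register can be maintained as a convex combination of at most $d+1$ functions $b_t$. Store the point $w^t$ of each of these in place of the anchor. Then $x^t\in X^k$ for every $b_t$ occurring in some $a_j$, and Lemma 4(a), (b) and (d) hold as before.

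For such a $t$, we have $b_k(x^t)\ge0$. If also $b_t(x^k)\ge0$, then both iterates solve the restriction to the segment between them, so they coincide. Hence either $b_t(x^k)<0$, or $x^t=x^k$ and $b_t$ is a positive multiple of $b_k$.

When a level is opened, $a_j(y^{k+1})\ge0$ for every $j$, so each $a_j$ has a term of the first kind. Thus $a_j(x^k)<0$ for all $j$, and the proof of Lemma 5 applies with $x=x^k$. The proof of Theorem 1 now goes through. In its last step, the same segment argument gives $x=x^*$. □

#### 3.2.4 On nonlinear column generation problems

Let $F$ be continuous and monotone on $\mathbb R^n$, and let $Y$ satisfy the requirements recalled in Sect. 1.2. If $x\notin X^*$ and $y\in Y(x)$, then $F(x)^{\mathrm T}(x-y)>0$, since otherwise $x$ would solve the restriction to $[x,y]$. By compactness, Assumption 2 holds with some $\theta(\varepsilon)>0$ as long as $g_k\ge\varepsilon$. So Theorem 1 reaches the gap $\varepsilon$ with $O(n^2\log(2n/\theta(\varepsilon)))$ columns.

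For instance, if $y$ is the projection of $x-F(x)$ onto $X$, then
$$F(x)^{\mathrm T}(x-y)\ge\max_{0\le t\le1}\big(tg(x)-t^2D^2/2\big),$$
and one may take $\theta(\varepsilon)=\frac12\min\{1,\varepsilon/D^2\}$. The next section shows that, for general $Y$, the storage must grow as $\varepsilon$ decreases.

## 4 Limits of column dropping

In this section $F$ is single-valued, and the symbols for constants are used afresh. Put
$$B(y,x):=F(y)^{\mathrm T}(x-y).$$
This function is affine in $x$, and monotonicity gives $F(x)^{\mathrm T}(x-y)\ge B(y,x)$. The lower bounds apply to all dropping rules, including those that know $F$ and $X$.

### 4.1 Nested cycles

Consider the following game on $K\subseteq X$. A *keeper* holds $r$ finite non-negative measures, initially zero. In each round, a *generator* plays a point $y\in K$. The keeper then replaces its measures by $r$ non-negative linear combinations of them and a unit mass at $y$.

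Write $|\mu|$ for the total mass and $B(y,\mu):=\int B(y,x)\,d\mu(x)$. We call $K$ *$(r,\delta)$-evasive* if the generator can ensure, in every round, that $B(y,\mu)\ge\delta|\mu|$ for all measures currently held. Every non-empty set is $(0,\delta)$-evasive.

**Lemma 6** (one more column). *Let $K_i\subseteq K$, $i\in\mathbb Z/N\mathbb Z$, be $(r-1,\delta)$-evasive, with $\delta>0$. Suppose that $|B|\le\Lambda$ on $K\times K$, that $|B|\le\beta$ on each $K_i\times K_i$, and that $B\ge\alpha>0$ on each $K_{i+1}\times K_i$. If $\beta+\delta\le\alpha^2/(8\Lambda)$, then $K$ is $(r,\delta)$-evasive.*

*Proof* The generator plays in epochs, using $K_0,K_1,\dots$ cyclically. For a measure $\mu$, let $\mu^\circ$ be the part that stems from earlier epochs. In an epoch that uses $K_i$, we maintain

$$B(y,\mu^\circ)\ge\tfrac\alpha2|\mu^\circ|\qquad\forall y\in K_i \tag{5}$$

for all held $\mu$. This holds initially, and the keeper's moves preserve it.

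Let $\epsilon:=\alpha/(4\Lambda)$. Before each round after the first, the generator starts a new epoch if all held measures satisfy $|\mu^\circ|\le\epsilon|\mu|$. For $y\in K_{i+1}$, we then have
$$B(y,\mu)\ge\big((1-\epsilon)\alpha-\epsilon\Lambda\big)|\mu|\ge\tfrac\alpha2|\mu|,$$
because $\alpha\le\Lambda$. So (5) holds in the new epoch.

Call $\mu$ *safe* if $B(y,\mu)\ge\delta|\mu|$ for all $y\in K_i$. Safe measures form a convex cone. At the start of an epoch, all held measures are safe by (5). In each later round of the epoch, some held measure has $|\mu^\circ|>\epsilon|\mu|$. That measure is safe, since
$$B(y,\mu)\ge(\epsilon\alpha/2-\beta)|\mu|\ge\delta|\mu| .$$

Write each held measure as a safe part plus an *active* part, the latter being zero at the start of the epoch. Apply the keeper's combinations to both parts, counting the new unit mass as active. Before each round, choose a held measure that is safe and declare all of it to be its safe part.

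At most $r-1$ active parts are then non-zero, and they evolve as in the game with $r-1$ measures on $K_i$. The generator follows its strategy for that game, restarted in each epoch. The required inequality then holds for both parts of every held measure. □

**Theorem 2** (non-integrability forces growing storage). *Let $F:X\to\mathbb R^n$ be continuous and monotone, and continuously differentiable near $\bar x\in\operatorname{int}X$, with Jacobian $A$ at $\bar x$. Suppose that $F(\bar x)\ne0$, and that*

$$v^{\mathrm T}Au\ne u^{\mathrm T}Av\quad\text{for some }u,v\perp F(\bar x). \tag{6}$$

*For every sufficiently small closed ball $V$ about $\bar x$, there is a $c\in(0,1)$ such that $V$ is $(r,c^r)$-evasive for all $r\ge1$.*

*Consequently, there is a $c'>0$ with the following property. If $\theta\le c'c^r$, then for some starting point, every dropping rule with $r$ columns has a run that satisfies Assumption 2 and stays in $V$, at a positive distance from $X^*$.*

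Condition (6) is the failure of the Frobenius integrability condition. It says that $F$ has no smooth integrating factor near $\bar x$, and it requires $n\ge3$.

*Proof* We construct a descent cycle, reproduce it at all small scales, and apply Lemma 6.

Put $u_i:=\cos(2\pi i/N)u+\sin(2\pi i/N)v$ for $i\in\mathbb Z/N\mathbb Z$. As $N\to\infty$,
$$\sum_i(Au_{i+1})^{\mathrm T}(u_i-u_{i+1})\to\pi\,(u^{\mathrm T}Av-v^{\mathrm T}Au).$$
After exchanging $u$ and $v$ if necessary, we may fix $N$ so that the sum equals $3N\alpha>0$. There are then numbers $h_i$ with
$$h_{i+1}-h_i+(Au_{i+1})^{\mathrm T}(u_i-u_{i+1})=3\alpha\qquad\forall i .$$
Replacing $(u_i,h_i,\alpha)$ by $(tu_i,t^2h_i,t^2\alpha)$ for a small $t>0$, we may assume that $\|u_i\|\le\frac14$ and $|h_i|\le\frac14$.

For $p$ near $\bar x$, let $\Pi_p$ be the orthogonal projection onto $F(p)^\perp$, and define
$$U(p,s):=\{x\mid\|x-p\|\le s,\ |F(p)^{\mathrm T}(x-p)|\le s^2\},$$
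$$p_i:=p+s\,\Pi_pu_i-s^2h_i\frac{F(p)}{\|F(p)\|^2}.$$
We have $F(p)^{\mathrm T}(p_i-p_{i+1})=s^2(h_{i+1}-h_i)$. As $(p,s)\to(\bar x,0)$, also $F(p_{i+1})=F(p)+sAu_{i+1}+o(s)$ and $p_i-p_{i+1}=s(u_i-u_{i+1})+o(s)$. Hence $B(p_{i+1},p_i)/s^2\to3\alpha$.

Thus, for a small ball $V\subset\operatorname{int}X$ and some $s_0\in(0,1]$,

$$p_i\in U(p,s/2),\qquad B(p_{i+1},p_i)\ge2\alpha s^2\qquad(p\in V,\ 0<s\le s_0). \tag{7}$$

We take $V$ so small that $F$ has no zero on it, whence $V\cap X^*=\emptyset$, and so that $F$ has a Lipschitz constant $L$ on it.

Put $\Lambda:=2+2L$, and choose $\kappa\in(0,\frac12]$ such that
$$\kappa^2+\frac{L\kappa}2\le\frac34,\qquad 3L\kappa+2\kappa^2\le\alpha,\qquad(\Lambda+1)\kappa^2\le\frac{\alpha^2}{8\Lambda}.$$
We claim that $U(p,s)$ is $(r,\kappa^{2r}s^2)$-evasive whenever $U(p,s)\subseteq V$ and $s\le s_0$. The case $r=0$ is trivial. For the induction step, let $K:=U(p,s)$ and $K_i:=U(p_i,\kappa s)$.

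For $x\in K_i$, (7) gives $\|x-p\|\le s$ and
$$|F(p)^{\mathrm T}(x-p)|\le\Big(\frac14+\kappa^2+\frac{L\kappa}2\Big)s^2\le s^2 .$$
So $K_i\subseteq K$, and $K_i$ is $(r-1,\kappa^{2r}s^2)$-evasive by induction.

For $x,y\in K$, we have $|B(y,x)|\le|F(p)^{\mathrm T}(x-y)|+2Ls^2\le\Lambda s^2$. In the same way, $|B|\le\Lambda\kappa^2s^2$ on $K_i\times K_i$.

For $y\in K_{i+1}$ and $x\in K_i$, write
$$B(y,x)-B(p_{i+1},p_i)=(F(y)-F(p_{i+1}))^{\mathrm T}(x-y)+F(p_{i+1})^{\mathrm T}(x-p_i)-F(p_{i+1})^{\mathrm T}(y-p_{i+1}).$$
The three terms are bounded in absolute value by $2L\kappa s^2$, $(\kappa^2+L\kappa)s^2$ and $\kappa^2s^2$. With (7), this gives $B(y,x)\ge\alpha s^2$.

The last condition on $\kappa$ now allows us to apply Lemma 6, which proves the claim. Taking $p=\bar x$ and a small $s$ shows that $V$ is $(r,c^r)$-evasive with $c:=\kappa^2s^2$.

Finally, let $x^0$ be the generator's first move. By (1), each stored column is the barycentre of a probability measure on the points played, so a dropping rule acts as a keeper. The generator obtains
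$$F(x)^{\mathrm T}(x-y^{k+1})\ge B(y^{k+1},x)\ge c^r\qquad\forall x\in X^k .$$
Assumption 2 therefore holds if $\theta\le c'c^r$, where $1/c':=\max_Xg$. All sets $X^k$ lie in $V$. □

*Remark 1* (other methods). The proof uses only the second inclusion in (1), and it allows pricing at any point of $X^k$. Stabilized or truncated master problems therefore do not escape the bound, provided that pricing is based on the value of $F$ at a point of $X^k$.

### 4.2 Consequences for the generic principle

**Corollary 3** (dichotomy for affine problems). *Let $n\ge3$, let $X$ have non-empty interior, and let $F(x)=Ax+h$, where $x^{\mathrm T}Ax>0$ for $x\ne0$. Let $r(\theta)$ be the least number of columns of a dropping rule that converges from every starting point in every run satisfying Assumption 2. If $A$ is symmetric, then $r(\theta)\le2$ for all $\theta$. Otherwise $r(\theta)=\Theta(\log(1/\theta))$ as $\theta\to0$.*

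*Proof* In the symmetric case, take $X^{k+1}=[x^k,y^{k+1}]$. The potential of $F$ decreases by at least $\frac12\gamma_k\min\{1,\gamma_k/(\|A\|D^2)\}$. Hence $g_k\le\gamma_k/\theta\to0$, and the iterates converge to the solution.

Let $S:=A-A^{\mathrm T}\ne0$. The upper bound is Theorem 1. If (6) fails at a point $\bar x$ with $F(\bar x)\ne0$, then $S$ maps $F(\bar x)^\perp$ into the span of $F(\bar x)$. Being skew-symmetric, $S$ then has rank two, so it does not vanish on $F(\bar x)^\perp$. Thus $F(\bar x)$ lies in the two-dimensional range of $S$. This cannot happen at all such interior points, because $F(\operatorname{int}X)$ is open and $n\ge3$. Theorem 2 gives the lower bound. □

**Corollary 4** (no bounded storage for the generic principle). *Let $X$ be the unit ball of $\mathbb R^3$, and let*
$$F(x):=(x_1-x_2,\ x_1+x_2,\ x_3),\qquad x^0:=(0,0,1/200),$$
$$Y(x):=\{y\in X\mid F(x)^{\mathrm T}(x-y)\ge\min\{g(x),g(x)^3\}\}.$$
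*Then $F$ is strongly monotone, and $Y$ satisfies Assumptions 3–6 of Larsson et al. (2015). Nevertheless, every dropping rule with boundedly many columns has a run, with $y^{k+1}\in Y(x^k)$, that stays at a positive distance from the solution $0$.*

*Proof* We have $(F(x)-F(y))^{\mathrm T}(x-y)=\|x-y\|^2$ and $g(x)=\|x\|^2+\|F(x)\|\le3\|x\|$. The set $Y(x)$ contains the exact pricing solutions, and the graph of $Y$ is closed. For $x\ne0$, all elements of $Y(x)$ have negative reduced cost, while $Y(0)=X$. This verifies the four assumptions.

Condition (6) holds at $(0,0,\frac12)$, with the first two unit vectors. Take $V$ and $c$ from Theorem 2, with $V$ of radius at most $\frac14$. Given $r$, let $t:=c^r/1600$. Since $B$ is homogeneous of degree two, $tV$ is $(r,t^2c^r)$-evasive. For $y\in tV$, we also have $B(y,x^0)\ge t/800-t^2\ge t^2$.

Let the generator play on $tV$, ignoring the mass at $x^0$. Its column $y$ satisfies $B(y,x)\ge t^2c^r=1600t^3$ for all $x\in X^k$. Since $\|y\|\le t$ and $\|x-y\|\le1/200+t\le1/108$,
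$$F(x)^{\mathrm T}(x-y)=B(y,x)+\|x-y\|^2\ge108\big(\|y\|^3+\|x-y\|^3\big)\ge27\|x\|^3\ge g(x)^3 .$$
So $y\in Y(x^k)$. Every point of every $X^k$ has third coordinate at least $t/4$. □

### 4.3 The dependence on the dimension

The storage must also grow with $n$, even though aggregation is allowed.

**Proposition 1** (a linear lower bound). *Let $\theta<\frac12$ and $n=2m\ge6$. Let $X$ be the product of two unit balls in $\mathbb R^m$, and let $F(x_1,x_2):=(x_2,-x_1)$. For a suitable $x^0$, every dropping rule with $r<n/4$ columns has a run that satisfies Assumption 2, has unique master solutions, and has $g_k=2$ for all $k$.*

*Proof* Here $B(y,x)=y_2^{\mathrm T}x_1-y_1^{\mathrm T}x_2$ and $g(x)=\|x_1\|+\|x_2\|$. Let $x^0=y^0$ have orthonormal halves. Given $x^k=y^k$ with orthonormal halves, put
$$y^{k+1}_2:=2\theta\,y^k_1+\sqrt{1-4\theta^2}\;y^k_2 .$$
Let $y_1^{k+1}$ be a unit vector orthogonal to both halves of all points of $X^k$. It exists because $2r<m$. Then $y^{k+1}$ has orthonormal halves, and $\gamma_k=2\theta=\theta g_k$.

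We claim that $(y_2^{k+1})^{\mathrm T}x_1>0$ for all $x\in X^k$. At $x=y^k$, the value is $2\theta$. On $X^{k-1}$, it equals $\sqrt{1-4\theta^2}\,(y_2^k)^{\mathrm T}x_1$, which is positive by induction. The claim follows from (1).

Hence $B(y^{k+1},\cdot)>0$ on $X^k$, so $y^{k+1}$ solves the next master problem. Every other $x\in X^{k+1}$ has $B(x,y^{k+1})=-B(y^{k+1},x)<0$, and is therefore not a solution. Thus $x^{k+1}=y^{k+1}$. □

## 5 Concluding remarks

For monotone problems, a merit function is not needed for column dropping when pricing attains a fixed fraction of the best reduced cost. The storage can then be bounded in terms of that fraction and the dimension alone. For non-integrable maps, the logarithmic dependence on the fraction is unavoidable. The merit function in the dropping theorem of Larsson et al. (2015) therefore cannot simply be removed.

Several questions remain. For $\theta<\frac12$, the worst-case storage lies between $\Omega(n+\log(1/\theta))$ and $O(n^2\log(2n/\theta))$, and we have not determined its order in $n$. Our lower bounds use approximate pricing, and do not show how many columns are needed when $\theta=1$. For a general monotone map, we prove convergence of the incumbents only, not of all master solutions. Disaggregated restrictions over Cartesian products are not covered.

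Finally, the algorithm establishes a storage bound and is not proposed for computation as it stands. It computes centroids of polytopes, and the constant in Theorem 1(b) is very large. It would be useful to find a simpler monitor with the properties in Lemmas 1 and 2, since the argument of Sect. 3 would apply to it.
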